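# A Short Proof of the Separation Principle for Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the separation principle of Pezzetti, Lanzetti, Terpin, Dörfler, and Ramponi for agents with decoupled stochastic dynamics and a terminal optimal transport cost. The principle bounds the population cost-to-go by a transport problem built from the single-agent cost-to-go, and it provides a control that meets this bound up to any tolerance. The original proof uses two backward inductions and seven lemmata. We prove both parts, on general Polish spaces and for possibly infinite costs, from one deterministic inequality and one induction. Once targets are assigned, the cost of a Bellman step is at most a fixed linear functional of the realized state-action-noise distribution, so only the mean of that distribution matters.

## 1 Introduction

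Consider a group of robots that must occupy a set of charging stations and whose moves occasionally fail. An operator can estimate what each robot would pay to reach each station, choose the cheapest matching, let the robots take one step, and match again. The old matching remains available after the step, so matching again cannot increase the estimated cost. Moreover, the cost of the old matching is a sum over robots, so its expectation does not depend on how their failures are correlated.

For deterministic dynamics, the separation of assignment from control is exact. Kachar and Gorodetsky [2] show this for finite swarms, and Terpin et al. [3] for optimal control over probability measures. Pezzetti et al. [1] treat stochastic dynamics, under which the population is a random measure. Their Theorem 3.1 gives a transport upper bound on the population cost-to-go (Part I) and a control that meets it (Part II). They prove Part I by transforming the population Bellman problem through six lemmata on couplings and infima [1, Lemmas B.1–B.6] and an averaging lemma for random kernels [1, Lemma A.10]. Part II is a second induction, which reuses the averaging argument of the first.

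In this work, we turn the reasoning about robots into a proof of the whole theorem. Several ingredients are known. Keeping targets attached to agents for one step is the idea behind Part II in [1], and Lee [4] similarly holds a transport plan fixed in a deterministic setting. Our coupling is the usual gluing construction [5, Ch. 1]. The induction is the cost-improvement argument familiar from rollout [6] and policy switching [7]. The simplification comes from bounding the Bellman step linearly *before* the noise model enters, and from reading both parts off the same chain of inequalities.

**Contributions.**

1. We prove both parts of [1, Theorem 3.1] from a single one-step bound (Lemma B.2). None of the seven lemmata above is used, and the only results we import are textbook facts on measurability and disintegration.
2. The proof requires no laws on spaces of noise kernels. It treats the noise models of [1] in one argument, including atomless local noise.
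3. A similarly short argument recovers exactness for deterministic dynamics and the gap estimate of [1] (Proposition 3.2).

**Notation.** All spaces are nonempty and Polish, and $\mathcal P(X)$ is the set of Borel probability measures on $X$ with the weak topology. Costs take values in $[0,\infty]$. We write $F_\#m$ for a pushforward and $m\otimes k$ for the measure $m(dx)\,k(dy\mid x)$. With $\Gamma(\mu,\nu)$ the set of couplings of $\mu$ and $\nu$, we set
$$
\mathcal K[c](\mu,\nu):=\inf_{\gamma\in\Gamma(\mu,\nu)}\int c\,d\gamma .
$$

## 2 Problem setting

We adopt the population formulation of [1, Section 2.2]. The state, action, noise, and target spaces are $S,A,W,Z$, and we abbreviate $x=(s,a)$. Fix a horizon $T\ge1$ and a target distribution $\nu\in\mathcal P(Z)$. The dynamics $f_t(x,w)\in S$, the stage costs $g_t(x,w)$, the noise kernels $\xi_t(dw\mid x)$, and the terminal cost $g_T(s,z)$ are Borel.

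**Population control.** For a population $\mu\in\mathcal P(S)$, let $M(\mu)$ be the set of $\lambda\in\mathcal P(S\times A)$ with state marginal $\mu$. A control $\boldsymbol\lambda=(\lambda_t)_{t<T}$ is *admissible* if each $\mu\mapsto\lambda_t(\mu)\in M(\mu)$ is universally measurable.

**Noise and dynamics.** Applying $\lambda$ at time $t$ produces a random state-action-noise distribution $\rho_t^\lambda\in\mathcal P(S\times A\times W)$, whose law given the past depends only on $t$ and $\lambda$. The next population is $f_{t\#}\rho_t^\lambda$.

**Assumption 2.1 (Unbiased noise).** The $x$-marginal of $\rho_t^\lambda$ is almost surely $\lambda$, and $\mathbb E[\rho_t^\lambda(B)]=(\lambda\otimes\xi_t)(B)$ for every Borel set $B$.

The standing assumptions of [1] imply Assumption 2.1; see Appendix A.

**Cost.** For $F:\mathcal P(S)\to[0,\infty]$, the cost of one step followed by $F$ is
$$
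\mathcal T_t^\lambda F:=\mathbb E\Big[\int g_t\,d\rho_t^\lambda+F(f_{t\#}\rho_t^\lambda)\Big].
$$
The population cost-to-go $J_t$ and the expected remaining cost $J_t^{\boldsymbol\lambda}$ of a control are given by
$$
J_t(\mu)=\inf_{\lambda\in M(\mu)}\mathcal T_t^\lambda J_{t+1},
\qquad
J_t^{\boldsymbol\lambda}(\mu)=\mathcal T_t^{\lambda_t(\mu)}J_{t+1}^{\boldsymbol\lambda},
\tag{1}
$$
with $J_T=J_T^{\boldsymbol\lambda}=\mathcal K[g_T](\cdot,\nu)$. As in [1], these recursions presuppose measurable integrands. One may instead read the expectations as outer expectations, and the proofs remain unchanged. Under either reading, $\mathcal T_t^\lambda$ is monotone and commutes with adding a constant.

**Problem 1** ([1, Problem 2]). Given $\bar\mu_0\in\mathcal P(S)$, minimize $J_0^{\boldsymbol\lambda}(\bar\mu_0)$ over admissible controls. We denote the infimum by $J(\bar\mu_0)$.

## 3 Separation principle

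**Single-agent problem.** The optimal cost-to-go of one agent with target $z$ satisfies $j_T=g_T$ and
$$
j_t(s,z)=\inf_{a\in A}q_t(s,a,z),
\qquad
q_t(x,z):=\int\big[g_t(x,w)+j_{t+1}(f_t(x,w),z)\big]\,\xi_t(dw\mid x).
\tag{2}
$$
We write $K_t(\mu):=\mathcal K[j_t](\mu,\nu)$.

**Theorem 3.1** (Pezzetti et al. [1], Part I: upper bound). *Under Assumption 2.1,*
$$
J_t(\mu)\le K_t(\mu)\qquad\text{for all }t\in\{0,\dots,T\}\text{ and }\mu\in\mathcal P(S).
$$
*Moreover, $J(\bar\mu_0)\le K_0(\bar\mu_0)$.*

**The separation-based control.** Let $\varepsilon\ge0$. For each $t<T$, take couplings $\gamma_t(\mu)\in\Gamma(\mu,\nu)$ and a universally measurable map $\alpha_t:S\times Z\to A$ such that, for all $\mu,s,z$,
$$
\int j_t\,d\gamma_t(\mu)\le K_t(\mu)+\frac{\varepsilon}{2T},
\qquad
q_t(s,\alpha_t(s,z),z)\le j_t(s,z)+\frac{\varepsilon}{2T}.
\tag{3}
$$
Assigning by $\gamma_t$ and acting by $\alpha_t$ gives the control
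$$
\lambda_t(\mu):=(\mathrm{proj}_S,\alpha_t)_\#\gamma_t(\mu).
\tag{4}
$$
It is admissible whenever the maps $\gamma_t$ are universally measurable, and such choices exist for every $\varepsilon>0$ (Lemma B.1).

**Theorem 3.1 continued** (Part II: cost of the separation-based control). *For every $\varepsilon\ge0$, every admissible control of the form (3)–(4) satisfies*
$$
J_0^{\boldsymbol\lambda}(\bar\mu_0)\le K_0(\bar\mu_0)+\varepsilon .
$$
*This includes $\varepsilon=0$ when exact minimizers can be selected measurably.*

**Discussion.** The obstacle is that $\rho\mapsto\int g_t\,d\rho+K_{t+1}(f_{t\#}\rho)$ is nonlinear, so its expectation depends on how the noise is correlated across agents. However, all realizations of $\rho_t^\lambda$ have the same state-action marginal. A single rule that draws a target from the state-action pair is therefore feasible for all of them, and its cost is linear in $\rho$.

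This also shortens the simpler of the two arguments in [1], the one for Part II. There, the next coupling is built from the realized noise kernel at each state-action pair. Its cost is averaged by exchanging integrals over a random field and applying [1, Lemma A.10] to the laws of the realized kernels. Our function $h$ in (6) occurs as an intermediate integrand in that computation. Defining it first reduces the averaging to the definition of a mean measure. Finally, we carry $J_t$ along in the induction for the control, so Part I needs no argument of its own.

**Tightness.** The lemmata of [1] also yield lower bounds on $J_t$. The following statement, which is not needed for Theorem 3.1, shows that these survive the simplification.

**Proposition 3.2** (Lower bound). *Suppose that Assumption 2.1 holds and that Borel functions $d_\tau:S\times S\to[0,\infty]$, $1\le\tau\le T$, satisfy $j_\tau(s',z)\le j_\tau(s,z)+d_\tau(s,s')$ for all $s,s',z$. Set*
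$$
\Delta_\tau:=\sup_x\iint d_{\tau+1}\big(f_\tau(x,w),f_\tau(x,w')\big)\,\xi_\tau(dw\mid x)\,\xi_\tau(dw'\mid x).
$$
*Then $K_t\le J_t+\sum_{\tau=t}^{T-1}\Delta_\tau$.*

Taking $d_\tau$ to be a multiple of the metric gives [1, Theorem D.4]. For deterministic dynamics, take $d_\tau=0$ on the diagonal and $d_\tau=\infty$ elsewhere. Then $\Delta_\tau=0$, and we recover $J_t=K_t$ [3, Corollary 4.2(i)].

Theorem 3.1 is proved in Appendix C and Proposition 3.2 in Appendix D.

## 4 Conclusion and limitations

We derived both parts of the separation principle from a linear upper bound on one Bellman step. The theorem, the control, and the gap estimate are due to [1], and our contribution is the shorter derivation. On general Polish spaces, the existence of the control still rests on the standard measurable selection theorem. We do not revisit the results of [1] on labeled agents, weak coupling, or learning.

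## A Noise models

We check that Assumption 2.1 covers the setting of [1]. There, $\rho_t^\lambda=\lambda\otimes\hat\xi_t$ for a random kernel $\hat\xi_t$, so the $x$-marginal is $\lambda$. For Borel $C\subseteq W$ and $x$ in a set of full $\lambda$-measure, $\hat\xi_t(C\mid x)$ is assumed to be jointly measurable in $x$ and the randomness, with mean $\xi_t(C\mid x)$ [1, Assumptions A.1 and A.2]. By Tonelli's theorem,
$$
\mathbb E[\rho_t^\lambda(B\times C)]=\int_B\mathbb E[\hat\xi_t(C\mid x)]\,\lambda(dx)=(\lambda\otimes\xi_t)(B\times C).
$$
The probability measures $\mathbb E[\rho_t^\lambda]$ and $\lambda\otimes\xi_t$ agree on rectangles and are therefore equal.

For atomless local noise, a jointly measurable kernel need not exist. The footnote to [1, Example A.6] then takes the two properties in Assumption 2.1 as the model and remarks that they suffice.

## B Preliminary lemmata

**Measurability facts.** A function is *lower semianalytic* if its strict sublevel sets are analytic. Borel functions are lower semianalytic, and lower semianalytic functions are universally measurable. Integrals are taken with respect to completed measures. We use the following facts from [8, Ch. 7], for costs $c\ge0$.

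- **(F1)** Every probability measure on $X\times Y$ equals $m\otimes k$, where $m$ is its first marginal and $k$ is a Borel kernel (Proposition 7.27 and its corollaries).
- **(F2)** A map $k:X\to\mathcal P(Y)$ is universally measurable if $k(B\mid\cdot)$ is so for every Borel $B$. Compositions of universally measurable maps are universally measurable. If $c$ and $k$ are universally measurable, so is $x\mapsto\int c(x,y)\,k(dy\mid x)$, and its $m$-integral is $\int c\,d(m\otimes k)$ (Propositions 7.25 and 7.44–7.46).
- **(F3)** Lower semianalyticity is preserved by sums, precomposition with Borel maps, infima over one variable, and integration against Borel kernels (Lemma 7.30 and Propositions 7.47–7.48).
- **(F4)** Let $D\subseteq X\times Y$ be Borel with nonempty sections $D_x$, let $c$ be lower semianalytic on $D$, and let $\delta>0$. There is a universally measurable $\varphi$ with $\varphi(x)\in D_x$ and $c(x,\varphi(x))\le\inf_{y\in D_x}c(x,y)+\delta$ for all $x$ (Proposition 7.50).

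By (2) and (F3), all $q_t$ and $j_t$ are lower semianalytic. Also, for every universally measurable $h\ge0$,
$$
\mathbb E\int h\,d\rho_t^\lambda=\int h\,d(\lambda\otimes\xi_t).
\tag{5}
$$
For Borel $h$, this follows from Assumption 2.1 by monotone convergence. A general $h$ lies between two nonnegative Borel functions that agree $(\lambda\otimes\xi_t)$-almost everywhere, which gives (5).

The first lemma only checks that the control exists. Its selection step is the one used in [1].

**Lemma B.1** (Existence of the control). *For every $\varepsilon>0$, there are universally measurable $\gamma_t$ and $\alpha_t$ satisfying (3). For any universally measurable $\gamma_t$ and $\alpha_t$, the control (4) is admissible.*

*Proof.* Apply (F4) to $q_t$ to obtain $\alpha_t$. The set $\{(\mu,\gamma):\gamma\in\Gamma(\mu,\nu)\}$ is closed, since taking marginals is continuous, and each of its sections contains a product measure. The function $\gamma\mapsto\int j_t\,d\gamma$ is lower semianalytic by (F3), so (F4) also gives $\gamma_t$. Finally, $\lambda_t(\mu)\in M(\mu)$, and for Borel $B$,
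$$
\lambda_t(\mu)(B)=\int\mathbf 1_B(s,\alpha_t(s,z))\,d\gamma_t(\mu).
$$
Hence $\lambda_t$ is universally measurable by (F2). ∎

The second lemma carries the proof.

**Lemma B.2** (One-step bound). *Let $t<T$, let $\gamma\in\Gamma(\mu,\nu)$, let $\alpha:S\times Z\to A$ be universally measurable, and set $\lambda=(\mathrm{proj}_S,\alpha)_\#\gamma$. Then*
$$
\mathcal T_t^\lambda K_{t+1}\le\int q_t(s,\alpha(s,z),z)\,d\gamma .
$$

*Proof.* For $(s,z)\sim\gamma$ and $x=(s,\alpha(s,z))$, use (F1) to write the law of $(x,z)$ as $\lambda\otimes\kappa$. Define the universally measurable function
$$
h(x,w):=g_t(x,w)+\int j_{t+1}(f_t(x,w),z)\,\kappa(dz\mid x).
\tag{6}
$$
Let $\rho\in\mathcal P(S\times A\times W)$ be *any* measure with $x$-marginal $\lambda$. Under $\rho(dx,dw)\,\kappa(dz\mid x)$, the pair $(x,z)$ still has law $\lambda\otimes\kappa$, so $z$ has law $\nu$. Thus $(f_t(x,w),z)$ couples $f_{t\#}\rho$ with $\nu$, and
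$$
\int g_t\,d\rho+K_{t+1}(f_{t\#}\rho)\le\int h\,d\rho .
\tag{7}
$$
The function $h$ does not depend on $\rho$. Setting $\rho=\rho_t^\lambda$ in (7) and taking expectations with (5), we get
$$
\mathcal T_t^\lambda K_{t+1}\le\int h\,d(\lambda\otimes\xi_t)=\int q_t\,d(\lambda\otimes\kappa)=\int q_t(s,\alpha(s,z),z)\,d\gamma .
$$
The first equality exchanges the integrals over $w$ and $z$ for fixed $x$, by Tonelli's theorem. The second is the definition of $\kappa$. ∎

## C Proof of Theorem 3.1

*Proof.* Let $\varepsilon\ge0$, and let $\boldsymbol\lambda$ be an admissible control of the form (3)–(4). We show by backward induction that
$$
J_t\le J_t^{\boldsymbol\lambda}\le K_t+\frac{T-t}{T}\,\varepsilon .
\tag{8}
$$
At $t=T$, the three functions coincide. Assume (8) at time $t+1$, fix $\mu$, and set $\lambda=\lambda_t(\mu)$. By (1) and the induction hypothesis,
$$
J_t(\mu)\le\mathcal T_t^\lambda J_{t+1}\le\mathcal T_t^\lambda J_{t+1}^{\boldsymbol\lambda}=J_t^{\boldsymbol\lambda}(\mu)\le\mathcal T_t^\lambda K_{t+1}+\frac{T-t-1}{T}\,\varepsilon .
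$$
By Lemma B.2 and (3),
$$
\mathcal T_t^\lambda K_{t+1}\le\int j_t\,d\gamma_t(\mu)+\frac{\varepsilon}{2T}\le K_t(\mu)+\frac{\varepsilon}{T}.
$$
This proves (8) at time $t$.

Part II is the second inequality in (8) at $t=0$. By Lemma B.1, a control as above exists for every $\varepsilon>0$. Hence (8) gives $J_t\le K_t+\varepsilon$ and $J(\bar\mu_0)\le K_0(\bar\mu_0)+\varepsilon$. Letting $\varepsilon\downarrow0$ proves Part I. ∎

No step subtracts one cost from another, so infinite costs need no separate treatment.

## D Proof of Proposition 3.2

We now pull an assignment back from time $t+1$ to time $t$. The comparison with an independent noise draw is taken from [1, Lemma D.3].

*Proof.* Fix $t<T$, a measure $\lambda\in M(\mu)$, a measure $\rho$ with $x$-marginal $\lambda$, and a coupling $\gamma'=(f_{t\#}\rho)\otimes k\in\Gamma(f_{t\#}\rho,\nu)$. Draw $(x,w)\sim\rho$, with $x=(s,a)$. Given $(x,w)$, draw $z\sim k(\cdot\mid f_t(x,w))$ and $w'\sim\xi_t(\cdot\mid x)$ independently. Then $(s,z)$ couples $\mu$ with $\nu$, and $(f_t(x,w),z)$ has law $\gamma'$. Since $j_t(s,z)\le q_t(x,z)$,
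$$
\begin{aligned}
K_t(\mu)\le\mathbb E[q_t(x,z)]&=\mathbb E\big[g_t(x,w')+j_{t+1}(f_t(x,w'),z)\big]\\
&\le\int g_t\,d(\lambda\otimes\xi_t)+\int j_{t+1}\,d\gamma'+\int e\,d\rho,
\end{aligned}
$$
where $e(x,w):=\int d_{t+1}\big(f_t(x,w),f_t(x,w')\big)\,\xi_t(dw'\mid x)$.

Take the infimum over $\gamma'$, set $\rho=\rho_t^\lambda$, and take expectations. Applying (5) to $g_t$ and to $e$ yields
$$
K_t(\mu)\le\mathcal T_t^\lambda K_{t+1}+\Delta_t .
$$
If the claim holds at time $t+1$, the right-hand side is at most $\mathcal T_t^\lambda J_{t+1}+\sum_{\tau=t}^{T-1}\Delta_\tau$. The infimum over $\lambda\in M(\mu)$ then gives the claim at time $t$. Since $K_T=J_T$, backward induction completes the proof. ∎
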